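\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}

\title{\LARGE\bf Almost-Global Tracking with a Tame Lyapunov Function\\ Forces an Elliptic Configuration Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On every closed manifold, a fully actuated mechanical system can be almost-globally stabilized with its total energy as a Lyapunov function. We show that the corresponding statement for tracking is false. Suppose that a locally Lipschitz memoryless tracking feedback on a closed connected manifold $M$ has, for slow references, a proper Lyapunov function that has a single local minimum and is tame (for example real-analytic, semialgebraic or Morse--Bott). We prove that $M$ is elliptic: its fundamental group is virtually nilpotent and its higher rational homotopy groups have finite total dimension. The same conclusion holds without a Lyapunov function if a rest state is stable and the states from which all slow references leaving it are tracked form a dense tame set. As a partial converse, on every iterated bundle of homogeneous spaces with compact structure groups, a proportional-derivative plus feedforward law has such a Lyapunov function. With gains large enough for a given speed bound, it tracks each reference obeying that bound almost globally. This determines exactly which fundamental groups and which surfaces admit a tame Lyapunov function for tracking.
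\end{abstract}

\section{Introduction}
No continuous state feedback globally stabilizes a simple mechanical system (SMS) whose configuration manifold $M$ is closed \cite{BB}. Koditschek \cite{Kod} showed that, under full actuation, one recipe gives the next best result on every such manifold. Take a Morse function with one local minimum as an artificial potential, and add damping. The total energy is then a Lyapunov function, and almost every solution converges to the minimum.

The corresponding problem for a moving target is almost-global asymptotic tracking (AGAT). Bullo and Murray \cite{BM} gave a proportional-derivative plus feedforward (PD+FF) law on Riemannian manifolds and proved its local convergence. Maithripala, Berg and Dayawansa \cite{MBD} obtained AGAT on Lie groups. Nayak and Banavar \cite{NB} asked whether it is possible on a general compact manifold, and proposed to apply Koditschek's recipe to a configuration error map $E:M\times M\to M$. They also noted that his theorem does not cover the PD+FF law, whose error dynamics depend on time. Welde and Kumar \cite{WK} pointed out that the equation defining the input in \cite{NB} need not be solvable. They obtained AGAT on homogeneous Riemannian manifolds by using a lift of the reference to the symmetry group. This leaves open whether Koditschek's recipe has a version for tracking on every closed manifold.

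We show that it does not, whatever the form of the memoryless, locally Lipschitz control law. Call $M$ \emph{elliptic} if
\[
\pi_1(M)\text{ is virtually nilpotent and }\sum_{k\ge2}\dim\pi_k(M)\otimes\QQ<\infty .
\]
Theorem~\ref{main} states that $M$ must be elliptic in either of two situations. In the first, the closed loop has a proper Lyapunov function with a single local minimum and tame sublevel sets. Here tame means semialgebraic up to a homeomorphism of the state space. This includes Morse energies, and functions of the polynomial kind sought by sum-of-squares methods \cite{SOS}. In the second, a rest state is stable, and the states from which \emph{all} slow references leaving it are tracked form a dense tame set. The restriction is severe. It excludes every surface of negative Euler characteristic, and every simply connected $n$-manifold whose Betti numbers add up to more than $2^n$.

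We also prove a partial converse. The PD+FF law achieves AGAT whenever its error function is Morse--Bott, has one local minimum, and has a globally compatible transport map. The gains must be large compared with the speed of the reference, except in the Morse case, where all positive gains and all bounded speeds are allowed (Theorem~\ref{pdff}). Such error functions exist on all iterated bundles of homogeneous spaces with compact structure groups (Theorem~\ref{towers}). The condition on $\pi_1$ is therefore sharp. We do not prove that every elliptic manifold admits such a feedback.

The obstruction resembles those of Kozlov, Taimanov and Paternain for integrable geodesic flows \cite{Koz,Tai,Pat}, but the mechanism is different. Closed motions of the reference act on the state space and realize the conjugation action of the loop space of $M$. We resolve the closure of an invariant tame set by invariant spaces of finite homotopy type, and deduce that conjugation is nearly trivial. The resolution combines Quinn's homotopy link \cite{Qui} with the fibre-power resolution of a surjection, as used in \cite{GVZ}. The homotopy argument builds on Gottlieb's evaluation subgroups \cite{Got} and on the structure theory of homotopy Lie algebras \cite{Rad,Poly}.

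Section II gives the definitions and the results we quote. Section III constructs the resolution, and Section IV proves the obstruction. Section V contains the converse results, and Section VI treats the spherical pendulum and two linkages.

\section{Preliminaries}
\subsection{Tracking feedback for an SMS}
Let $M$ be a closed connected Riemannian manifold of dimension $n\ge1$. After known forces are cancelled, a fully actuated SMS is
\begin{equation}\label{sms}
\nabla_{\dot q}\dot q=u .
\end{equation}
Its state space is $Q=TM$, with the Sasaki metric. A \emph{reference} is a $C^2$ curve $r:[0,\infty)\to M$. A solution \emph{tracks} $r$ if the distance in $Q$ between $\dot q(t)$ and $\dot r(t)$ tends to zero. Fix any $\varepsilon>0$, and call $r$ \emph{slow} if $|\dot r|<\varepsilon$ and $|\nabla_{\dot r}\dot r|<\varepsilon$ at all times.

\begin{definition}
A \emph{tracking feedback} is a continuous law $u=u(q,\dot q,r,\dot r,\nabla_{\dot r}\dot r)$, locally Lipschitz in $(q,\dot q)$, such that for every slow reference all solutions exist for $t\ge0$ and $q=r$ is a solution.
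\end{definition}

Fix $r_0\in M$, and let $z_0\in Q$ be the zero vector at $r_0$. A curve is \emph{at rest} at a given time if it is at $r_0$ with zero velocity and acceleration. A \emph{manoeuvre} is a slow $C^2$ curve $\gamma:[0,T]\to M$, $T\ge0$, that is at rest at both ends. We topologize manoeuvres by their duration and by the $C^2$ topology on their constant extensions. They form a topological monoid $\LL$ under concatenation.

Sending $\gamma$ to $\dot\gamma$ defines a homomorphism from $\LL$ to the Moore loop space $\Omega Q$. It is a weak homotopy equivalence. Indeed, any compact family of loops can be smoothed, made constant near its ends and slowed down, and slowing down preserves $\LL$.

Given a tracking feedback, let $h_\gamma:Q\to Q$ send an initial state to the state reached at the end of $\gamma$. This is a continuous right action of $\LL$, and it fixes $z_0$. Stopping the flow at intermediate times gives a homotopy from the identity to $h_\gamma$. This \emph{flow homotopy} depends continuously on $\gamma$, and it moves $z_0$ along the loop $\dot\gamma$. A set $Y\subset Q$ is \emph{invariant} if $h_\gamma(Y)\subset Y$ for all $\gamma\in\LL$.

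\subsection{Tame sets and Lyapunov functions}
\begin{definition}
A set $Y\subset Q$ is \emph{tame} if the pair $(Q,Y)$ is homeomorphic to a pair of semialgebraic sets. Equivalently, up to homeomorphism, $Q$ and $Y$ are unions of open simplices of one finite simplicial complex. A function $V$ on $Q$ is \emph{tame} if every set $\{V<c\}$ is tame.
\end{definition}

A proper function $V:Q\to[0,\infty)$ is tame if it is semialgebraic, real-analytic or Morse--Bott. To see this, triangulate a large disc bundle compatibly with its boundary and with $\{V<c\}$ \cite{Loj,Gor}, and identify its interior with $Q$. In the last case the Morse--Bott lemma supplies the required Whitney stratification.

\begin{definition}\label{lyap}
A \emph{Lyapunov function} for a tracking feedback is a continuous proper function $V:Q\to[0,\infty)$ such that
\begin{enumerate}
\item $z_0$ is its only point of local minimum, strict or not;
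\item $V\circ h_\gamma\le V$ for every manoeuvre $\gamma$.
\end{enumerate}
The \emph{common basin} $S\subset Q$ is the set of initial states from which every slow reference starting at rest is tracked.
\end{definition}

If a function of the state and of $(r,\dot r)$ is nonincreasing along the closed loop, then its restriction to $(r,\dot r)=z_0$ satisfies 2). We shall consider two hypotheses.
\begin{itemize}
\item[(A)] The feedback has a tame Lyapunov function.
\item[(B)] The state $z_0$ is Lyapunov stable for the constant reference $r_0$, and the common basin is dense and tame.
\end{itemize}

We use the following standard deformation. Let $A$ be a union of open simplices of a finite complex, and take barycentric coordinates in the first barycentric subdivision. Let $O_A$ be the set of points that give positive weight to the barycentre of some simplex of $A$. Let $\rho_t:O_A\to O_A$ multiply the weights of all barycentres outside $A$ by $t\in[0,1]$ and then normalize. Then:
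\begin{itemize}
\item $O_A$ is an open semialgebraic neighbourhood of $A$, and $\rho_1$ is the identity;
\item $\rho_t$ preserves every open simplex when $t>0$;
\item $\rho_0$ is a retraction onto a compact subcomplex of the subdivision, which is contained in $A$.
\end{itemize}
We call this subcomplex the \emph{core} of $A$. Thus a tame set deformation retracts onto a compact subset, and it has a neighbourhood that deforms into it within $Q$.

\subsection{Results from homotopy theory}
Homology has rational coefficients. We work with compactly generated spaces. In obstruction arguments a space is replaced by the realization of its singular complex, an operation that preserves monoid actions. We write $\pi=\pi_1(M,r_0)$ and $L_i=\pi_{i+1}(M)\otimes\QQ$ for $i\ge1$. The Samelson product makes $L=\bigoplus_i L_i$ a graded Lie algebra. Up to sign its bracket is the Whitehead product.

\begin{itemize}
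\item[(F1)] A finitely generated group that is not virtually nilpotent has a nontrivial quotient in which every element other than the identity has infinitely many conjugates \cite{DM,McL}.
\item[(F2)] Each component of a loop space is rationally a product of Eilenberg--Mac\,Lane spaces. The homology of the identity component is the enveloping algebra of its rational homotopy Lie algebra \cite{RHT}.
\item[(F3)] If every $L_i$ is finite-dimensional, then the sum of the solvable ideals of $L$ is finite-dimensional \cite{Rad}.
\item[(F4)] Under the same assumption, let $I$ be an ideal of $L$. For all large $s$, the subalgebra $E$ generated by $I_{\le s}$ has the following property: if $\dim E_{\le d}$ is bounded by a polynomial in $d$, then $\dim E_{\rm even}\le n$.
\item[(F5)] Let $x\in\pi_a(X)$. In the evaluation fibration $\mathrm{Map}(S^a,X)\to X$, the connecting homomorphism at $x$, from $\pi_j(X)$ to $\pi_{j-1}(\Omega^aX,x)\cong\pi_{a+j-1}(X)$, is $y\mapsto\pm[x,y]$ \cite{Whi}.
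\end{itemize}
Facts (F3) and (F4) apply because the universal cover of $M$ has category at most $n$, so that $L$ has depth at most $n$ \cite{Rad}. For (F4), the polydepth of $E$ is at most $n$ by inequality (1) and Proposition 1 of \cite{Poly}. Polynomial growth makes $E$ solvable by Theorem 5 there, and Proposition 3(ii) gives the bound.

\section{Closures of invariant sets}
\subsection{An invariant resolution}
Let $Y\subset Q$ be nonempty, tame and invariant. For $j\ge0$, let $\HH_j$ be the space of tuples $(\alpha_0,\dots,\alpha_j)$ of paths $[0,1]\to Q$ such that
\[
\alpha_0(0)=\dots=\alpha_j(0),\qquad \alpha_i((0,1])\subset Y .
\]
Put $Z_0=\HH_0$ and
\begin{equation}\label{res}
Z_j=Z_{j-1}\cup_{\HH_j\times\partial\Delta^j}(\HH_j\times\Delta^j).
\end{equation}
Here a point of the simplex $\Delta^j$ assigns weights to the paths, and the attaching map deletes the paths of weight zero. The common initial point defines maps $\HH_j\to Q$ and $Z_j\to Q$. Composition with $h_\gamma$ defines actions of $\LL$ on $\HH_j$ and $Z_j$, and all these maps are equivariant.

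\begin{lemma}\label{resolution}
\begin{enumerate}
\item $Z_0$ deformation retracts onto the invariant subspace $Y$ of constant paths.
\item Each $\HH_j$ has the weak homotopy type of a finite complex.
\item For large $j$, the inclusion of the closure $\overline Y$ in $Q$ factors up to homotopy through $Z_j\to Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Shrink each path towards its final point.

2) Put $X=Q^{j+1}$ and $W=Y^{j+1}$, and let $A\subset X$ be the diagonal. Then $\HH_j$ consists of the paths in $X$ that start in $A$ and lie in $W$ at all positive times. Triangulate so that $X$, $W$ and $A$ are unions of open simplices. Let $O=O_A\cap X$, and let $\rho_t$ be the deformation associated with $A$.

Let $\HH'\subset\HH_j$ consist of the paths lying in $O$. Shortening paths towards their initial points preserves $\HH'$ and moves any compact family into $\HH'$. Hence $\HH'\to\HH_j$ is a weak equivalence.

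The map $\HH'\to O\cap W$, $\alpha\mapsto\alpha(1)$, has the section $w\mapsto(t\mapsto\rho_tw)$. For $\alpha\in\HH'$, consider the square $(s,t)\mapsto\rho_s\alpha(t)$. It takes values in $A$ when $st=0$ and in $W$ when $st>0$. Restrict it to the straight segment from a point $p$ to $(1,1)$, and move $p$ from $(1,0)$ to $(0,1)$ along $\{st=0\}$. This deforms $\alpha$ within $\HH'$ to the path $t\mapsto\rho_t\alpha(1)$. So $\HH'$ is homotopy equivalent to the semialgebraic set $O\cap W$, which has finite homotopy type.

3) Triangulate $(Q,Y)$. It suffices to factor the inclusion of the core $C$ of $\overline Y$. Order the open simplices $\tau$ contained in $Y$. The subcomplexes $C_\tau=C\cap\overline\tau$ cover $C$. For $c\in C_\tau$, the segment $s_\tau(c)$ from $c$ to the barycentre of $\tau$ belongs to $\HH_0$.

Glue the spaces $(C_{\tau_0}\cap\dots\cap C_{\tau_i})\times\Delta^i$, for $\tau_0<\dots<\tau_i$, along their faces. The resulting finite complex $C'$ projects to $C$ by a homotopy equivalence \cite[Section 4.G]{Hat}. For large $j$, the formula
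\[
(c,v)\longmapsto\big((s_{\tau_0}(c),\dots,s_{\tau_i}(c)),v\big)
\]
defines a map $C'\to Z_j$ over $Q$.
\end{proof}

The next lemma is the only place where (A) or (B) is used. A \emph{space over $Q$} is a space together with a map to $Q$.

\begin{lemma}\label{continuation}
Assume (A) or (B). Suppose that certain spaces over $Q$ are called \emph{small}, and that:
\begin{itemize}
\item[(S1)] the point $z_0$ is small, and a space is small if its map to $Q$ factors up to homotopy through a small space;
\item[(S2)] if $Y\subset Q$ is small, tame, invariant and path connected, and contains $z_0$, then the spaces $Z_j$ built from $Y$ are small.
\end{itemize}
Then $Q$ is small.
\end{lemma}

\begin{proof}
By Lemma~\ref{resolution}, the closure of any $Y$ as in (S2) is small.

Assume (B). The set $S$ contains $z_0$, and it is invariant because references can be concatenated. Constant curves are manoeuvres, so the flow for the constant reference preserves $S$. It carries every point of $S$ towards $z_0$, and by stability it does so uniformly on compact sets. A tame set is locally path connected and deformation retracts onto a compact subset. Hence $S$ is path connected and $S\to Q$ is null-homotopic. Thus $S$ is small, and so is $\overline S=Q$.

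Assume (A). The minimum of $V$ is attained only at $z_0$, and we may take it to be zero. For $c>0$, the set $Y_c=\{V<c\}$ is tame and invariant. It is connected, because each of its components contains a local minimum. Its closure is $\{V\le c\}$, because no point of level $c$ is a local minimum. For $c$ near zero, $Y_c$ lies in a ball and is therefore small.

Suppose that $c^*=\sup\{c:Y_c\text{ is small}\}$ is finite. The core of $Y_{c^*}$ lies in some $Y_c$ with $c<c^*$, so $Y_{c^*}$ is small. Hence its closure is small, and so is a neighbourhood of the closure. By properness this neighbourhood contains some $Y_c$ with $c>c^*$, a contradiction. So every $Y_c$ is small. One of them contains the zero section, which is a deformation retract of $Q$.
\end{proof}

\subsection{Lifting to connected covers}\label{lifting}
Let $m\ge1$, and let $\theta:Q\to P$ be the $m$-th Postnikov section. Thus $\theta$ is an isomorphism on $\pi_i$ for $i\le m$, and $\pi_i(P)=0$ for $i>m$. Let $B$ be the space of pairs $(z,\omega)$, where $\omega$ is a Moore path in $P$ from $\theta(z_0)$ to $\theta(z)$. The projection $B\to Q$ is a fibration whose fibre over $z_0$ is $\Omega P$. The space $B$ is $m$-connected, and the projection is an isomorphism on $\pi_i$ for $i>m$. Let $\ell:B\to B_\QQ$ be the rationalization.

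The monoid $\Omega P$ acts on $B$ from the left by concatenation. The monoid $\LL$ acts from the right: a manoeuvre moves $z$ along the closed-loop solution and appends the image of that solution under $\theta$ to $\omega$. The two actions commute, and the flow homotopy lifts to $B$.

For a space $A$ over $Q$, put $\widehat A=A\times_QB$. Both monoids act on $\widehat\HH_j$ and $\widehat Z_j$, and \eqref{res} remains true with hats. We write $h_\gamma$ for the action of $\gamma$ on any of these spaces. Let $K=H_*(\Omega P)$.

\begin{lemma}\label{covers}
The restriction of $\ell$ to $\Omega P$ is null-homotopic. Suppose also that $\pi$ is virtually nilpotent and that $L/L_{\ge m}$ is finite-dimensional. Then:
\begin{enumerate}
\item for every finite-dimensional subspace $K'\subset K$, the dimension of $(K')^d$ is bounded by a polynomial in $d$;
\item if $A$ has the weak homotopy type of a finite complex, then $H_*(\widehat A)$ is finitely generated over $K$, and each $H_i(\widehat A)$ is finitely generated over $K_0=\QQ\pi$.
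\end{enumerate}
\end{lemma}

\begin{proof}
The composite $\Omega Q\to\Omega P\to B$ is null-homotopic. Its first map is bijective on components, and by (F2) it has a rational homotopy section on each component. This proves the first assertion.

By (F2), $K$ is the skew group algebra $U\rtimes\pi$, where $U$ is the enveloping algebra of $L/L_{\ge m}$ and $\pi$ preserves degrees. If $K'\subset U_{\le s}\cdot F$ with $F\subset\pi$ finite, then $(K')^d\subset U_{\le sd}\cdot F^d$. Both $U$ and $\pi$ have polynomial growth, which gives 1).

The algebra $U$ is Noetherian by the Poincar\'e--Birkhoff--Witt theorem. Since $\pi$ is polycyclic-by-finite, $K$ and $\QQ\pi$ are Noetherian as well \cite[Theorem 1.5.12]{MR}. Each $K_i$ is finitely generated over $\QQ\pi$. Attaching a cell to $A$ gives a pair whose relative homology, after pulling back to $B$, is a shifted copy of $K$. Induction on the number of cells gives 2).
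\end{proof}

\section{An obstruction to AGAT for an SMS}
We need two more lemmas. The first produces commuting elements of $L$, and the second rules them out.

\begin{lemma}\label{commute}
Let $X$ be a simply connected rational space, $Z$ a connected CW complex, and $f:Z\to X$ a based map that is not null-homotopic. Then there is a nonzero class $y\in\pi_j(X)$, for some $j\ge2$, such that $[x,y]=0$ whenever $x\in\pi_a(X)$, $a\ge2$, and $f\vee x$ extends over $Z\times S^a$.
\end{lemma}

\begin{proof}
If $f$ is constant on the skeleton $Z^{(j-1)}$, its restrictions to the $j$-cells define a cellular cocycle $c$ with values in $\pi_j(X)$. If $c$ vanishes on all cycles, it is a coboundary, and $f$ can be made constant on $Z^{(j)}$ by a homotopy fixed on $Z^{(j-2)}$. We can start this process at $j=2$. It cannot continue indefinitely, since the homotopies would combine to a null-homotopy. So we may assume that $f$ is constant on $Z^{(j-1)}$ and that $y=c(\sigma)\ne0$ for some cellular cycle $\sigma=\sum n_e e$.

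An extension of $f\vee x$ is a lift $G:Z\to\mathrm{Map}(S^a,X)$ of $f$. It maps the connected complex $Z^{(j-1)}$ into the component of $x$ in $\Omega^aX$. By (F5), it takes the attaching sphere of a $j$-cell $e$ to $\pm[x,c(e)]$, with a sign independent of $e$. The sum of the attaching spheres with coefficients $n_e$ vanishes in $H_{j-1}(Z^{(j-1)})$. By (F2), the Hurewicz map of each component of $\Omega^aX$ is injective. Therefore $[x,y]=0$.
\end{proof}

\begin{lemma}\label{centralizer}
Assume that $\pi$ is virtually nilpotent, that every $L_i$ is finite-dimensional, and that $L_{\ge m}$ contains no nonzero solvable ideal of $L$. Let $D$ be a graded $(K,UL)$-bimodule that is finitely generated over $K$, and put
\[
J=\{x\in L_{\ge m}:Dx=0\}.
\]
Then no nonzero element of $L_{\ge m}$ commutes with all of $J$.
\end{lemma}

\begin{proof}
Both $J$ and $I=\{y\in L_{\ge m}:[y,J]=0\}$ are ideals of $L$. The ideal $I\cap J$ is abelian, hence zero. So $I$ acts faithfully on $D$.

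Let $E\subset I$ be generated by finitely many homogeneous elements $e_i$. Choose a finite-dimensional subspace $D'$ that generates $D$ over $K$. Choose a finite-dimensional subspace $K'\subset K$, containing $1$, such that $D'e_i\subset K'D'$ for all $i$. An element of $E_{\le d}$ acts as a linear combination of products of at most $d$ generators, so it maps $D'$ into $(K')^dD'$. By faithfulness and $K$-linearity, it is determined by this restriction. Hence
\[
\dim E_{\le d}\le(\dim D')^2\dim (K')^d ,
\]
which is polynomially bounded by Lemma~\ref{covers}.

Now (F4) gives $\dim I_{\rm even}\le n$. For large $d$, the ideal $I_{\ge d}$ is therefore concentrated in odd degrees, so it is abelian. The quotient $I/I_{\ge d}$ is nilpotent for reasons of degree. Thus $I$ is solvable, and $I=0$.
\end{proof}

\begin{theorem}[Obstruction]\label{main}
Let $M$ be a closed connected Riemannian manifold. Suppose that, for some $\varepsilon>0$ and some $r_0\in M$, the SMS \eqref{sms} has a tracking feedback satisfying (A) or (B). Then $\pi_1(M)$ is virtually nilpotent and
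\[
\sum_{k\ge2}\dim\pi_k(M)\otimes\QQ<\infty .
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{continuation} three times, with three meanings of the word small. Each time, $Y$ denotes a set as in (S2). The spaces $Z_j$ are then path connected, and $Z_0$ is small by Lemma~\ref{resolution}.

\smallskip\noindent\emph{Step 1: $\pi$ is virtually nilpotent.}
Suppose not, and let $\overline\pi$ be a quotient as in (F1). Call a space over $Q$ small if all its loops become trivial in $\overline\pi$. Property (S1) is clear.

For $\alpha=(\alpha_0,\alpha_1)\in\HH_1$, form a loop as follows. Go from $z_0$ to $\alpha_0(1)$ within $Y$, follow $\alpha_0$ backwards and $\alpha_1$ forwards, and return within $Y$. Since $Y$ is small, the class $\delta(\alpha)\in\overline\pi$ of this loop is well defined and constant on path components of $\HH_1$. By Lemma~\ref{resolution}, $\delta$ takes finitely many values.

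The map $h_\gamma$ sends a loop defining $\delta(\alpha)$ to a loop defining $\delta(h_\gamma\alpha)$. The flow homotopy therefore gives
\[
\delta(h_\gamma\alpha)=[\gamma]^{-1}\delta(\alpha)[\gamma].
\]
Every element of $\pi$ is represented by a manoeuvre. So each value of $\delta$ has finitely many conjugates, and must be the identity.

By van Kampen's theorem, $\pi_1(Z_j)$ is generated by $\pi_1(Y)$ and by one loop for each path component of $\HH_1$. The latter loops map to the values of $\delta$. Hence (S2) holds and $Q$ is small. This contradicts $\overline\pi\ne1$.

\smallskip\noindent\emph{Step 2: every $\pi_k(M)\otimes\QQ$, $k\ge2$, is finite-dimensional.}
Suppose that $k$ is the least exception, and use Section~\ref{lifting} with $m=k-1$. Then $H_k(B)=\pi_k(M)\otimes\QQ$. The left action of $\pi=\pi_0(\Omega P)$ on it is the usual one. The right action of $\pi=\pi_0(\LL)$ is trivial, by the flow homotopy.

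By Lemma~\ref{covers}, $H_k(B)$ is a Noetherian left $\QQ\pi$-module, so it has a largest finite-dimensional submodule. Let $\Pi$ be the quotient by this submodule. Then $\Pi\ne0$, and $\Pi$ has no nonzero finite-dimensional submodule. Call $A$ small if $H_k(\widehat A)\to\Pi$ is zero. Property (S1) follows from the first assertion of Lemma~\ref{covers}.

Let $N$ be the image of $\pi_1(Y)$ in $\pi$. It is normal, because $h_\gamma$ preserves $Y$ and induces conjugation on $\pi$. We claim that $N$ acts trivially on $\Pi$ from the left.

Let $\beta$ be a loop in $Y$ at $z_0$, and represent $x\in\pi_k(M)$ by a based map $\lambda:S^{k-1}\to\LL$. The loops $(h_{\lambda(s)}\circ\beta)\beta^{-1}$ define an element of $\pi_{k-1}(\Omega Y)=\pi_k(Y)$. In $\Omega Q$, the flow homotopy deforms them to $\lambda(s)^{-1}\beta\lambda(s)\beta^{-1}$. So this element maps to $[\beta]x-x$ in $\pi_k(M)$. It lifts to $\widehat Y$, because $\pi_k(P)=0$. Since $Y$ is small, $[\beta]x-x$ vanishes in $\Pi$. This proves the claim.

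Assume now that $Z_{j-1}$ is small, and let $\Pi_j$ be the image of $H_k(\widehat Z_j)$ in $\Pi$. With respect to both actions of $\pi$, it is a subquotient of
\[
D=H_k(\widehat Z_j,\widehat Z_{j-1})=H_{k-j}(\widehat\HH_j).
\]
The path components of $\widehat\HH_0\simeq\widehat Y$ are indexed by $\pi/N$. The two actions on this set are left and right multiplication, as one sees on $\Omega P\subset\widehat Y$. Keeping only the first path gives an equivariant map $\widehat\HH_j\to\widehat\HH_0$, and hence a decomposition
\[
D=\bigoplus_{g\in\pi/N}D_g .
\]
Each of the two actions permutes these summands transitively.

As a left module, $D=\QQ\pi\otimes_{\QQ N}D_1$. It is finitely generated by Lemmas~\ref{resolution} and~\ref{covers}, so $D_1$ is finitely generated over $\QQ N$. The right translates of $D_1$ span $D$. Thus $D$ is finitely generated over the Noetherian ring $\QQ[N\times\pi]$, where $N$ acts from the left and $\pi$ from the right. So is its subquotient $\Pi_j$.

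But $N\times\pi$ acts trivially on $\Pi$. Therefore $\Pi_j$ is finite-dimensional. As it is a left $\QQ\pi$-submodule of $\Pi$, it is zero. Hence (S2) holds and $Q$ is small. This contradicts $\Pi\ne0$.

\smallskip\noindent\emph{Step 3: $L$ is finite-dimensional.}
By Step 2 and (F3), we can choose $m\ge1$ so that $L_{\ge m}$ contains no nonzero solvable ideal of $L$. Use Section~\ref{lifting} with this $m$. Call $A$ small if $\widehat A\to B_\QQ$ is null-homotopic. Again (S1) follows from Lemma~\ref{covers}.

Assume that $Z_{j-1}$ is small, and let $f:\widehat Z_j\to B_\QQ$ be the natural map. Fix a path component $Z$ of $\widehat Z_j$. Since $Z_j$ is path connected, $Z$ contains a point $\omega$ of $\Omega P\subset\widehat Y$. We use $\omega$ as base point, and identify the rational homotopy Lie algebra of $(B,\omega)$ with $L_{\ge m}$ by projection to $Q$.

Apply Lemma~\ref{centralizer} to $D=H_*(\widehat\HH_j)$, on which $UL\subset H_*(\LL)$ acts from the right. Let $x\in J$ have degree $a-1$. After replacing $x$ by a nonzero multiple, represent it by a based map $\lambda:S^{a-1}\to\LL$. Write $h_s=h_{\lambda(s)}$. We show that the sphere
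\begin{equation}\label{sphere}
S^{a-1}\longrightarrow\mathrm{Map}(\widehat Z_j,B_\QQ),\qquad s\longmapsto f\circ h_s,
\end{equation}
bounds a disc in two ways.

The first disc comes from the flow homotopy in $B$, since $\widehat Z_j\to B$ is equivariant. Its centre is $f$.

For the second, choose a homotopy $F_t$ from $f$ to a map $g$ that is constant on $\widehat Z_{j-1}$. By \eqref{res}, $g$ has an adjoint
\[
g^\flat:\widehat\HH_j\longrightarrow\Omega^jB_\QQ ,
\]
and the adjoint of $g\circ h_s$ is $g^\flat\circ h_s$. Since $Dx=0$, the action map and the projection $\widehat\HH_j\times S^{a-1}\to\widehat\HH_j$ agree on homology. By (F2), maps into $\Omega^jB_\QQ$ are classified by cohomology classes with coefficients in rational vector spaces. So the composites of these two maps with $g^\flat$ are homotopic. It follows that $s\mapsto g\circ h_s$ bounds a disc of maps that are all equal to the same constant on $\widehat Z_{j-1}$. Adding the collar $F_t\circ h_s$ gives the second disc bounded by \eqref{sphere}.

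Together the two discs give a map $G:\widehat Z_j\times S^a\to B_\QQ$ extending $f$. We compute $G(\omega,\cdot)$. On the first disc it is $\ell\circ d_1$, where $d_1$ is a disc in $B$ with boundary $s\mapsto h_s\omega$ in $\Omega P$. The projection of $d_1$ to $Q$ represents $\pm x$, because the solution from $z_0$ follows the reference exactly. On the second disc, $G(\omega,\cdot)$ is the cone $F_t(h_s\omega)$ followed by a constant.

Since $\pi_{a-1}(\Omega P)=0$, the sphere $s\mapsto h_s\omega$ bounds a disc $d_2$ in $\Omega P$. The homotopy $F_t\circ d_2$ shows that the cone is homotopic to $\ell\circ d_2$ relative to its boundary. As $d_2$ projects to the point $z_0$, the sphere $G(\omega,\cdot)$ represents $\pm x$.

If $f|_Z$ were not null-homotopic, Lemma~\ref{commute} would now give a nonzero element of $L_{\ge m}$ commuting with all of $J$. Lemma~\ref{centralizer} excludes this. So $f$ is null-homotopic on every component, and (S2) holds. Hence $Q$ is small, which means that $\ell:B\to B_\QQ$ is null-homotopic. Therefore $L_{\ge m}=0$.
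\end{proof}

\noindent\textit{Remark 1:} A simply connected elliptic manifold has nonnegative Euler characteristic, total Betti number at most $2^n$, and $2b_2\le n$ \cite[Section 32]{RHT}. Each of these gives a test that can be applied before any controller is designed.

\noindent\textit{Remark 2:} In the scheme of \cite{NB}, suppose that the error map $E$ and the damping are smooth, that every $E(\cdot,r)$ is a diffeomorphism, and that the navigation function $\psi$ has one local minimum. Then the error energy $K_p\psi(E)+\frac12|\dot E|^2$ gives a Morse Lyapunov function, so $M$ must be elliptic. Theorem~\ref{main} shows that abandoning error maps, or allowing degenerate analytic energies, cannot remove this restriction.

\noindent\textit{Remark 3:} When the error dynamics are autonomous, as in \cite{MBD}, the set of successful initial states does not depend on the future of the reference. This matters if the reference is generated online. By case (B), on a manifold that is not elliptic and for any tracking feedback with $z_0$ stable, the states from which some slow reference is lost form a set that has interior or is not tame. The theorem does not exclude AGAT in the weaker sense, where the exceptional set may depend on the whole reference and no tame Lyapunov function is required.

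\section{AGAT for an SMS on a tower of homogeneous spaces}
\subsection{Almost-global convergence of the PD+FF law}
\begin{definition}
A \emph{navigation pair} consists of a smooth function $\Psi:M\times M\to[0,\infty)$ and smoothly varying linear maps $\TT(q,r):T_rM\to T_qM$ such that
\begin{itemize}
\item[(P1)] each $\Psi_r=\Psi(\cdot,r)$ is Morse--Bott, vanishes at $r$, and has no other point of local minimum;
\item[(P2)] $\mathrm d_2\Psi=-\TT^*\mathrm d_1\Psi$.
\end{itemize}
\end{definition}

Condition (P2) is the compatibility condition of \cite{BM}. We do not require $\Psi$ to be symmetric. By (P2), the flow of $\dot q=\TT(q,r)\dot r$ carries $\Psi_{r(0)}$ to $\Psi_{r(t)}$. It follows that $\TT(r,r)$ is the identity, that the critical values of $\Psi_r$ do not depend on $r$, and that the critical sets form a smooth bundle over $M$.

Put $e=\dot q-\TT\dot r$ and $g=\operatorname{grad}\Psi_r(q)$. The PD+FF law is
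\begin{equation}\label{law}
u=\frac{D}{dt}(\TT\dot r)-k_pg-k_de ,
\end{equation}
where $D/dt$ is the covariant derivative along $q$.

\begin{theorem}[AGAT]\label{pdff}
Let $(\Psi,\TT)$ be a navigation pair and let $k_p,k_d>0$. Then \eqref{law} is a smooth tracking feedback with a Morse--Bott Lyapunov function. There is $\nu\in(0,\infty]$ such that every reference with $\sup|\dot r|<\nu$ is tracked, with exponential convergence, from an open dense set of initial states of full measure. This set may depend on the reference.

Replacing $(k_p,k_d)$ by $(\kappa^2k_p,\kappa k_d)$, with $\kappa>0$, replaces $\nu$ by $\kappa\nu$. If the functions $\Psi_r$ are Morse, one can take $\nu=\infty$.
\end{theorem}

\begin{proof}
In the variable $z=(q,e)\in TM$, the closed loop is
\begin{equation}\label{loop}
\dot q=e+\TT\dot r,\qquad \frac{De}{dt}=-k_pg-k_de .
\end{equation}
The energy $W=k_p\Psi+\frac12|e|^2$ satisfies $\dot W=-k_d|e|^2$, as in \cite{BM}. This proves the first assertion. The assertion about gains follows by rescaling time.

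Let $w=\sup|\dot r|<\infty$. We have
\[
\frac{Dg}{dt}=(\operatorname{Hess}\Psi_r)\,e+R(q,r)\dot r ,
\]
where $R$ is smooth. It vanishes where $g=0$, because transport preserves critical sets. The Morse--Bott condition then gives $|R|\le C|g|$. So for small $\eta>0$ there is $c>0$ such that $W_\eta=W+\eta\langle g,e\rangle$ satisfies
\begin{equation}\label{strict}
\dot W_\eta\le-c\,(|e|^2+|g|^2).
\end{equation}
By Barbalat's lemma $e$ and $g$ tend to zero, and $\Psi$ tends to a critical value.

If this value is zero, then $W_\eta$ is eventually comparable to $|e|^2+|g|^2$, and convergence is exponential. This happens exactly when $W/k_p$ drops at some time below the least positive critical value, which is an open condition on the initial state. Every other solution approaches the moving set
\[
C_{r(t)},\qquad C_r=\{(q,0):\mathrm d\Psi_r(q)=0,\ q\ne r\},
\]
which is preserved by \eqref{loop}. It remains to show that the initial states of these solutions form a null set.

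We construct $\alpha>0$ and quadratic forms $\Theta_{z,r}$ on $T_z(TM)$, depending smoothly on $r$ and $z\in C_r$, with three properties:
\begin{enumerate}
\item $\Theta_{z,r}$ takes a positive value;
\item $\Theta_{z,r}$ is negative definite on $T_zC_r$;
\item $\frac d{dt}\Theta(\zeta)-\alpha\Theta(\zeta)$ is positive definite in $\zeta$, where $\zeta$ follows the linearization of \eqref{loop} along a solution in $C_{r(t)}$ and $|\dot r|\le w$.
\end{enumerate}

In the Morse case take $\Theta=-\operatorname{Hess}_zW_\eta$. Property 1) holds because $q$ is not a local minimum, and 2) is vacuous. Expanding \eqref{strict} to second order gives 3) for small $\alpha$. No restriction on $w$ is needed.

In general, let $\mathcal A$ be the linearization at $z\in C_r$ when $\dot r=0$. Its eigenvalues solve $\lambda^2+k_d\lambda+k_p\mu=0$, where $\mu$ runs over the eigenvalues of $\operatorname{Hess}\Psi_r$. At least one is real and positive, and those that are not have nonpositive real part. By compactness and the Morse--Bott condition, the positive ones have a uniform lower bound $\alpha>0$. Split $\zeta=\zeta^u+\zeta^s$ into unstable and stable parts for the hyperbolic operator $\mathcal A'=\mathcal A-\alpha/2$, and put
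\[
\Theta(\zeta)=\int_0^\infty\big(|\exp(-t\mathcal A')\zeta^u|^2-|\exp(t\mathcal A')\zeta^s|^2\big)\,dt .
\]
Properties 1) and 2) hold, the latter because $T_zC_r=\ker\mathcal A$. The form in 3) equals $|\zeta^u|^2+|\zeta^s|^2+O(|\dot r||\zeta|^2)$. It is positive definite when $w$ is less than some $\nu>0$.

Extend $\Theta$ smoothly. For nearby states $z,z'$ put
\[
\Gamma(z,z',r)=\Theta_{z,r}(\exp_z^{-1}z').
\]
Along pairs of solutions, $\dot\Gamma-\alpha\Gamma$ is a smooth function of $(z,z',r,\dot r)$. It vanishes together with its first derivatives on $z=z'$, and its quadratic part at $z\in C_r$ is the form in 3). Hence there is $b>0$ such that $\dot\Gamma\ge\alpha\Gamma$ whenever $d(z,C_r)\le b$ and $d(z,z')\le b$.

By 2), after decreasing $b$, we have $\Gamma<0$ for distinct $z,z'\in C_r$ with $d(z,z')\le b$. By compactness there is $\delta\in(0,b)$ such that $\Gamma<0$ whenever $d(z,z')=b$ and both points are within $\delta$ of $C_r$. We take $\delta$ so small that 1) also holds within $\delta$ of $C_r$.

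For $l\in\mathbb N$, let $\Sigma_l$ be the closed set of states at time $l$ whose solutions satisfy $d(z(t),C_{r(t)})\le\delta$ for all $t\ge l$. Suppose that $z,z'\in\Sigma_l$, $d(z,z')<b$ and $\Gamma>0$. Then $\Gamma$ grows exponentially as long as the distance is at most $b$, and the distance cannot reach $b$ while $\Gamma>0$. This is impossible, since $\Gamma$ is bounded there.

By 1), $\Sigma_l$ therefore misses an open cone near each of its points. It has no Lebesgue density point, so it is null. The exceptional initial states lie in the preimages of the sets $\Sigma_l$ under the flow maps, which are local diffeomorphisms. They form a null set.
\end{proof}

\subsection{Construction of navigation pairs}
A \emph{tower} is a closed manifold $M$ with a sequence of smooth fibre bundles
\[
M=M_l\to M_{l-1}\to\dots\to M_0=\{\text{point}\},
\]
each having a connected fibre and a compact Lie structure group that acts transitively on the fibre. Examples are homogeneous spaces of compact connected Lie groups, the Klein bottle, compact nilmanifolds, Hirzebruch surfaces, and Milnor's exotic spheres that fibre over $S^4$.

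\begin{theorem}\label{towers}
Every tower has a navigation pair.
\end{theorem}

\begin{proof}
Let $F=G/H$ be connected and of positive dimension, with $G$ compact, and let $o=H$ be its base point. We first find an $H$-invariant Morse--Bott function $\psi$ on $F$ whose only local minimum is $o$.

Choose an invariant metric and a small ball $U$ about $o$. Solve $\operatorname{div}\operatorname{grad}f=-1$ outside $U$, with $f=0$ on $\partial U$. The solution is $H$-invariant by uniqueness. By Hopf's lemma, its derivative in the direction away from $o$ is positive on $\partial U$. Extend $f$ invariantly a little way into $U$, and interpolate with $d(o,\cdot)^2-C$ by a monotone radial cutoff. For large $C$, the radial derivative is positive on $\overline U\setminus\{o\}$.

Invariant Morse--Bott functions are $C^2$-dense among smooth invariant functions \cite{Was}. Take a close approximation of this kind, and use an invariant cutoff in an annulus to restore the original function near $o$. The result has no critical point in $\overline U\setminus\{o\}$. Outside $U$ its Laplacian is negative, so it has no local minimum there. Adding a constant gives $\psi\ge0$ with $\psi(o)=0$. Define a $G$-invariant function on $F\times F$ by $\Psi_F(ay,ao)=\psi(y)$ for $a\in G$.

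We now argue by induction along the tower. Let $p:M\to M'$ have fibre $F$ and structure group $G$, and let $(\Psi',\TT')$ be a navigation pair on $M'$. The function $\Psi_F$ is defined on pairs of points in the same fibre. Choose a $G$-connection. When $p(q)$ is near $p(r)$, let $\tau(q,r)$ be the parallel transport of $q$ to the fibre of $r$ along the short geodesic in $M'$.

Choose $b>0$ below every positive critical value of the functions $\Psi'(\cdot,r')$, and so small that $\tau$ is defined where $\Psi'\le b$. Let $\chi\ge0$ be a smooth function equal to $1$ near $0$ and to $0$ on $[b/2,\infty)$. Writing $\Psi'$ for $\Psi'(p(q),p(r))$, put
\[
\Psi(q,r)=\Psi'+\eta\,\chi(\Psi')\,\Psi_F(\tau(q,r),r),
\]
where $\eta>0$ and $\eta\sup|\chi'|\sup\psi<1$.

Locally in $r$, choose $G$-frames $\sigma_r:F\to p^{-1}(p(r))$ with $\sigma_r(o)=r$. On $\{\Psi'<b\}$ use the coordinates $q'=p(q)$ and $y=\sigma_r^{-1}\tau(q,r)$. In them,
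\[
\Psi=\Psi'+\eta\,\chi(\Psi')\,\psi(y).
\]
The derivative in $q'$ is a positive multiple of $\mathrm d_1\Psi'$. So the critical set of $\Psi_r$ has two parts. One is $\{p(r)\}\times\operatorname{Crit}\psi$, near which $\Psi=\Psi'+\eta\psi$. The other is the preimage of the remaining critical manifolds of $\Psi'$, near which $\Psi=\Psi'$. This proves (P1).

In the coordinates above, we obtain (P2) by moving $q'$ with $\TT'$ and keeping $y$ fixed. On $\{\Psi'>b/2\}$, any lift of $\TT'\circ\mathrm dp$ satisfies (P2). Since (P2) is affine in $\TT$, a partition of unity on $M\times M$ combines these local choices.
\end{proof}

\begin{corollary}\label{sharp}
Consider the closed connected manifolds that have a tracking feedback with a tame Lyapunov function.
\begin{enumerate}
\item Their fundamental groups are exactly the finitely generated virtually nilpotent groups.
\item The surfaces among them are exactly the sphere, the projective plane, the torus and the Klein bottle.
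\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{main}, since the fundamental group of any other closed surface contains a nonabelian free group. For sufficiency, it is enough by Theorems~\ref{pdff} and~\ref{towers} to exhibit towers. The four surfaces listed are towers.

Let $\Lambda$ be finitely generated and virtually nilpotent. Choose a torsion-free nilpotent normal subgroup of finite index, with upper central series $1=\Lambda_0\subset\dots\subset\Lambda_s$. Embed the finite group $\Lambda/\Lambda_s$ in some $SU(k)$. The coset space is a tower with fundamental group $\Lambda/\Lambda_s$.

Suppose that $M'$ is a tower with fundamental group $\Lambda/\Lambda_i$, where $i\ge1$. This group acts on $\Lambda_i/\Lambda_{i-1}\cong\mathbb Z^d$ through a finite group $\Phi$. The self-equivalences of $T^d$ have the homotopy type of $T^d\rtimes GL(d,\mathbb Z)$. Hence the fibration
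\[
K(\Lambda/\Lambda_{i-1},1)\longrightarrow K(\Lambda/\Lambda_i,1)
\]
is equivalent to a $T^d$-bundle with compact structure group $T^d\rtimes\Phi$. Its pullback to $M'$ is a tower with fundamental group $\Lambda/\Lambda_{i-1}$. Descending induction on $i$ finishes the proof.
\end{proof}

\section{Examples}
\subsection{The spherical pendulum}
On the unit sphere $S^n$, take
\[
\Psi(q,r)=1-\langle q,r\rangle,\qquad \TT(q,r)v=\langle q,r\rangle v-\langle q,v\rangle r .
\]
For $n=2$ this is the pair used in \cite{BM}. For $v\in T_rS^n$ we have $\mathrm d_1\Psi(\TT v)=\langle q,v\rangle=-\mathrm d_2\Psi(v)$, and $\Psi_r$ is a Morse function with critical points $\pm r$. By Theorem~\ref{pdff}, the PD+FF law achieves AGAT of every reference of bounded speed, for all positive gains. The time-dependent term noted in \cite{NB} does not prevent almost-global convergence.

\subsection{The planar five-bar linkage}
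Consider a closed planar chain of five bars of equal length, with one bar fixed. Its configuration manifold is the orientable surface of genus four \cite{KM}. Under full actuation, Koditschek's feedback almost-globally stabilizes any chosen configuration. By Corollary~\ref{sharp}, however, no tracking feedback has a tame Lyapunov function, whatever the gains and however slow the references. In particular, a search for a polynomial Lyapunov function in the sense of Definition~\ref{lyap} fails in every degree.

\subsection{The spatial five-bar linkage}
Now join five thin bars of equal length by ball joints into a closed chain in $\mathbb R^3$, and pin one joint. The configuration manifold is
\[
M=\{(v_1,\dots,v_5)\in(S^2)^5:v_1+\dots+v_5=0\}.
\]
The group $SO(3)$ acts freely on $M$. The quotient is a simply connected four-manifold with $b_2=5$ \cite{HK}, which is not elliptic by Remark 1. The homotopy sequence of the bundle shows that $\pi_1(M)$ is finite and that the rational homotopy of $M$ is infinite-dimensional. By Theorem~\ref{main}, no tracking feedback for this linkage satisfies (A) or (B). Here the obstruction comes entirely from the higher homotopy groups.

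\begin{thebibliography}{99}
\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems Control Lett.}, vol. 39, pp. 63--70, 2000.
\bibitem{BM} F. Bullo and R. M. Murray, ``Tracking for fully actuated mechanical systems: a geometric framework,'' \emph{Automatica}, vol. 35, pp. 17--34, 1999.
\bibitem{DM} A. M. Duguid and D. H. McLain, ``FC-nilpotent and FC-soluble groups,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 52, pp. 391--398, 1956.
\bibitem{Rad} Y. F\'elix, S. Halperin, C. Jacobsson, C. L\"ofwall and J.-C. Thomas, ``The radical of the homotopy Lie algebra,'' \emph{Amer. J. Math.}, vol. 110, pp. 301--322, 1988.
\bibitem{RHT} Y. F\'elix, S. Halperin and J.-C. Thomas, \emph{Rational Homotopy Theory}. Springer, 2001.
\bibitem{Poly} Y. F\'elix, S. Halperin and J.-C. Thomas, ``Graded Lie algebras with finite polydepth,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol. 36, pp. 793--804, 2003. Statements are numbered as in arXiv:math/0302140.
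\bibitem{GVZ} A. Gabrielov, N. Vorobjov and T. Zell, ``Betti numbers of semialgebraic and sub-Pfaffian sets,'' \emph{J. London Math. Soc.}, vol. 69, pp. 27--43, 2004.
\bibitem{SOS} F. Geyer, F. Tuttas, W. Fichter and T. Cunis, ``Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control,'' arXiv:2604.13727, 2026.
\bibitem{Gor} R. M. Goresky, ``Triangulation of stratified objects,'' \emph{Proc. Amer. Math. Soc.}, vol. 72, pp. 193--200, 1978.
\bibitem{Got} D. H. Gottlieb, ``Evaluation subgroups of homotopy groups,'' \emph{Amer. J. Math.}, vol. 91, pp. 729--756, 1969.
\bibitem{Hat} A. Hatcher, \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{HK} J.-C. Hausmann and A. Knutson, ``The cohomology ring of polygon spaces,'' \emph{Ann. Inst. Fourier}, vol. 48, pp. 281--321, 1998.
\bibitem{KM} M. Kapovich and J. Millson, ``On the moduli space of polygons in the Euclidean plane,'' \emph{J. Differential Geom.}, vol. 42, 1995.
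\bibitem{Kod} D. E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemp. Math.}, vol. 97, pp. 131--157, 1989.
\bibitem{Koz} V. V. Kozlov, ``Topological obstructions to the integrability of natural mechanical systems,'' \emph{Soviet Math. Dokl.}, vol. 20, pp. 1413--1415, 1979.
\bibitem{Loj} S. {\L}ojasiewicz, ``Triangulation of semi-analytic sets,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 18, pp. 449--474, 1964.
\bibitem{MBD} D. H. S. Maithripala, J. M. Berg and W. P. Dayawansa, ``Almost-global tracking of simple mechanical systems on a general class of Lie groups,'' \emph{IEEE Trans. Automat. Control}, vol. 51, pp. 216--225, 2006.
\bibitem{MR} J. C. McConnell and J. C. Robson, \emph{Noncommutative Noetherian Rings}. American Mathematical Society, 2001.
\bibitem{McL} D. H. McLain, ``Remarks on the upper central series of a group,'' \emph{Proc. Glasgow Math. Assoc.}, vol. 3, pp. 38--44, 1956.
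\bibitem{NB} A. Nayak and R. N. Banavar, ``On almost-global tracking for a certain class of simple mechanical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 64, pp. 412--419, 2019; arXiv:1511.00796.
\bibitem{Pat} G. P. Paternain, ``On the topology of manifolds with completely integrable geodesic flows,'' \emph{Ergodic Theory Dynam. Systems}, vol. 12, pp. 109--121, 1992.
\bibitem{Qui} F. Quinn, ``Homotopically stratified sets,'' \emph{J. Amer. Math. Soc.}, vol. 1, pp. 441--499, 1988.
\bibitem{Tai} I. A. Taimanov, ``Topological obstructions to integrability of geodesic flows on non-simply-connected manifolds,'' \emph{Math. USSR Izv.}, vol. 30, pp. 403--409, 1988.
\bibitem{Was} A. G. Wasserman, ``Equivariant differential topology,'' \emph{Topology}, vol. 8, pp. 127--150, 1969.
\bibitem{WK} J. Welde and V. Kumar, ``Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds,'' arXiv:2403.04900, 2024.
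\bibitem{Whi} G. W. Whitehead, ``On products in homotopy groups,'' \emph{Ann. of Math.}, vol. 47, pp. 460--475, 1946.
\end{thebibliography}

\end{document}
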